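# Spectral Balancing of Large Networks: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the spectral balancing theorem of Sarkar, Roozbehani and Dahleh. Balancing averages a stable network of spectral radius $\gamma$ with a symmetric matrix that commutes with its Gramian and has spectral radius at most $\gamma$. The theorem states that, for a fixed weight $0<\epsilon<1$ on the symmetric matrix, this does not worsen the order of growth of network energy with dimension. We obtain it from one use of convexity and one telescoping sum. The argument shows that the Gramian grows by a factor of at most $1/(1-\epsilon\gamma^2)$ in the Loewner order, so the conclusion also holds when $\gamma$ tends to one with the dimension. A variant of the argument gives the best possible factor.

## I. Introduction

A disturbance to a vehicular platoon or a production network can be greatly amplified before it dies out, and the amplification may grow with the number of nodes. Network energy, the sum of squares of the response to a shock, is a standard measure of this effect. It is therefore useful to know which changes to a network keep its energy under control, independently of its size.

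Several works relate such measures to network structure (see [1] for a survey). Huang et al. [2] study volatility measures based on the $\mathcal H_2$-norm. Herman et al. [3] exhibit stable platoons whose $\mathcal H_\infty$-norm is exponential in their length. Sarkar, Roozbehani and Dahleh [4] introduce *spectral balancing*, an operation that makes a directed network more symmetric. Their main theorem on network energy [4, Theorem 1] states that balancing increases neither the maximum nor the average disruption energy by more than a constant factor. That theorem is our subject. The results of [4] on tail risk are independent of it and are not treated here.

The only earlier proof known to us is the one in [4]. It expands the $k$th power of the balanced matrix into $2^k$ noncommutative words and bounds each word recursively, which gives the estimate for the maximum energy. The average energy needs a second argument, in which words are grouped, cross terms are controlled by a matrix Cauchy–Schwarz inequality, and binomial coefficients are compared. Stability is deduced from the spectral radius formula. In all, five lemmas and a combinatorial proposition are used.

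The proof here looks at a single time step. The quadratic form of the original Gramian decreases by exactly $\|x\|^2$ under the original network, and by at least $(1-\gamma^2)\|x\|^2$ under the symmetric matrix. By convexity it decreases by at least $(1-\epsilon\gamma^2)\|x\|^2$ under their weighted average. Summing along a trajectory gives stability and both energy estimates at once, with no auxiliary lemma.

The technique is classical. Common quadratic Lyapunov functions for polytopes of matrices, and the energy bounds they provide, are treated by Boyd et al. [5]. Kothare et al. [6] use the same summation in discrete time. The fact that the symmetric matrix contracts the Gramian is Lemma 1 of [4], and we repeat its one-line verification. Our contribution is to observe that these ideas prove the theorem directly, and to determine the best constant.

Section II fixes notation, and Section III recalls network energy and balancing. Section IV states and discusses the results, and Section V concludes. The proofs, which use none of the cited results, are given in the appendix.

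## II. Mathematical Notation

**Matrix Theory:** Vectors and matrices are real, and $\|x\|$ is the Euclidean norm. We write $\rho(A)$ for the spectral radius of $A$ and $\sigma_1(A)$ for its largest singular value. A matrix is *stable* if $\rho(A)<1$, or equivalently if $A^k\to0$. For symmetric $X,Y$, the Loewner inequality $X\preceq Y$ means that $x^TXx\le x^TYx$ for all $x$.

**Order Notation:** For positive sequences, $f(n)=O(g(n))$ means that $f(n)/g(n)$ is bounded in $n$.

## III. Preliminaries

We use the model and definitions of [4]. A network on $n$ nodes is identified with its $n\times n$ state transition matrix $A$. A *large network* is a sequence $\{A_n\}$ of networks of growing dimension. A shock $\omega\in\mathbb R^n$ applied to a network at rest produces the successive states $\omega,A\omega,A^2\omega,\dots$

**Definition 1.** The *Gramian* of a stable network $A$ is
$$P(A)=\sum_{k=0}^\infty (A^T)^kA^k .$$

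Separating the first term of the series shows that $P=P(A)$ satisfies
$$P=I+A^TPA,\qquad P\succeq I. \tag{1}$$
The energy of the response to $\omega$ is
$$\sum_{k=0}^\infty\|A^k\omega\|^2=\omega^TP(A)\,\omega. \tag{2}$$

**Definition 2.** The *maximum* and *average disruption energies* of a stable network are
$$\mathcal M(A)=\sigma_1(P(A)),\qquad \mathcal E(A)=\tfrac1n\operatorname{trace}(P(A)).$$

Thus $\mathcal M(A)$ is the maximum of (2) over unit shocks, and $\mathcal E(A)$ is its average over the $n$ coordinate vectors. Equivalently, $\mathcal E(A)$ is the expected energy per node for a centered random shock with identity covariance.

**Definition 3 (Spectral Balancing).** Let $\rho(A)=\gamma<1$, and write $P(A)=UDU^T$ with $U$ orthogonal and $D$ diagonal. Let $\Gamma$ be any diagonal matrix with $\rho(\Gamma)\le\gamma$. For $0<\epsilon<1$, the corresponding *$\epsilon$-balanced version* of $A$ is
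$$A^\epsilon=(1-\epsilon)A+\epsilon\Lambda,\qquad \Lambda=U\Gamma U^T .$$

Since $\Lambda$ is symmetric, balancing multiplies the antisymmetric part of $A$ by $1-\epsilon$.

## IV. Robustness of Balanced Networks

### A. Balancing and Network Energy

We compare the two Gramians directly, so that the energy is controlled for every individual shock.

**Theorem 1.** *Let $\rho(A)=\gamma<1$ and $0<\epsilon<1$. Every $\epsilon$-balanced version of $A$ is stable and satisfies*
$$P(A^\epsilon)\preceq\frac{1}{1-\epsilon\gamma^2}\,P(A). \tag{3}$$
*Consequently, for any large network with each $A_n$ stable, and any fixed $0<\epsilon<1$,*
$$\mathcal E(A_n^\epsilon)=O(\mathcal E(A_n)),\qquad \mathcal M(A_n^\epsilon)=O(\mathcal M(A_n)), \tag{4}$$
*with implied constants at most $1/(1-\epsilon)$.*

Statement (4) with $\rho(A_n)=\gamma$ is Theorem 1 of [4]. To compare constants, put $q=1-\epsilon(1-\gamma)$. Summing the estimates in [4] gives the factor $(1-q^2)^{-1}$ for $\mathcal M$ and $(1-q^2)^{-2}$ for $\mathcal E$. Since $q>\gamma$, the factor in (3) is smaller than both.

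The earlier factors also diverge as $\gamma\to1$, whereas the factor in (3) stays below $1/(1-\epsilon)$. Theorem 1 therefore covers stable networks with $\rho(A_n)\to1$, such as the symmetric platoons discussed in [4].

The choice of eigenvectors in Definition 3 is used only once in the proof, but it cannot be omitted.

**Example 1.** Let $0<\gamma<1$ and $K>0$, and take
$$A=\begin{bmatrix}0&K\\0&\gamma\end{bmatrix},\qquad S=\begin{bmatrix}0&\gamma\\ \gamma&0\end{bmatrix}.$$
Both matrices have spectral radius $\gamma$, and $S$ is symmetric. Yet $(1-\epsilon)A+\epsilon S$ has determinant $-\epsilon\gamma((1-\epsilon)K+\epsilon\gamma)$, so it is unstable for large $K$.

### B. The Best Constant

The following refinement is not needed for Theorem 1. It shows that the worst case for (3) already occurs in networks whose nodes do not interact.

**Proposition 1.** *For $0<\epsilon<1$ and $0\le\gamma<1$, let*
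$$C(\epsilon,\gamma)=\max_{0\le t\le\gamma}\ \frac{1-t^2}{1-((1-\epsilon)t+\epsilon\gamma)^2}.$$

1. *If $\rho(A)=\gamma$, every $\epsilon$-balanced version satisfies $P(A^\epsilon)\preceq C(\epsilon,\gamma)P(A)$.*
2. *There are diagonal networks $A_n$ with $\rho(A_n)=\gamma$, and $\epsilon$-balanced versions of them, such that $\mathcal E(A_n^\epsilon)/\mathcal E(A_n)\to C(\epsilon,\gamma)$.*
3. *We have $C(\epsilon,\gamma)>1$ for $\gamma>0$, and $C(\epsilon,\gamma)\to1/(1-\epsilon)$ as $\gamma\to1$.*

Thus $C(\epsilon,\gamma)$ is the best dimension-independent factor, both for the Gramian and for $\mathcal E$. The best factor that is also independent of $\gamma$ is $1/(1-\epsilon)$. In particular, balancing can strictly increase energy. We make no claim of optimality for $\mathcal M$.

## V. Conclusions

The Gramian of a stable network remains a Lyapunov function after spectral balancing. This fact proves the balancing theorem for the maximum and average energies together, with a constant that depends on neither the dimension nor the distance to instability. The bounds here hold for every admissible $\Gamma$. They do not address how to choose $\Gamma$ so as to reduce the energy of a given network as much as possible.

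## VI. Appendix

### A. Proof of Theorem 1

Write $B=A^\epsilon$ and $V(x)=x^TP(A)x$. By (1), and because the diagonal matrices $D,\Gamma$ satisfy $D\succeq I$ and $\Gamma^2\preceq\gamma^2I$,
$$
\begin{aligned}
V(x)-V(Ax)&=\|x\|^2,\\
V(x)-V(\Lambda x)&=x^TUD(I-\Gamma^2)U^Tx\ \ge\ (1-\gamma^2)\|x\|^2 .
\end{aligned}
$$
Since $V$ is convex, $V(Bx)\le(1-\epsilon)V(Ax)+\epsilon V(\Lambda x)$. Hence
$$V(x)-V(Bx)\ge(1-\epsilon\gamma^2)\|x\|^2. \tag{5}$$
Sum (5) over $x=\omega,B\omega,B^2\omega,\dots$ The left side telescopes and $V\ge0$, so
$$(1-\epsilon\gamma^2)\sum_{k=0}^\infty\|B^k\omega\|^2\le V(\omega)\qquad\text{for all }\omega. \tag{6}$$
In particular $B^k\to0$, so $B$ is stable, and by (2) inequality (6) is exactly (3). Taking traces and largest eigenvalues, and using $1-\epsilon\gamma^2\ge1-\epsilon$, gives (4). $\blacksquare$

### B. Proof of Proposition 1

Keep $B$ and $V$ as above, and set
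$$C=C(\epsilon,\gamma),\qquad s(t)=(1-\epsilon)t+\epsilon\gamma,\qquad f(t)=\frac{1-t^2}{1-s(t)^2}.$$
On $[0,1]$ we have $0\le s(t)<1$. For $\gamma\le t\le1$ we have $s(t)\le t$, and so $f(t)\le1=f(\gamma)$. Therefore $f\le C$ on all of $[0,1]$.

*Part 1.* Suppose $V(x)=1$, and let $t=\sqrt{V(Ax)}$. By (1), $\|x\|^2=1-t^2$, so $t\in[0,1]$. Also $V(\Lambda x)=x^TUD\Gamma^2U^Tx\le\gamma^2$. The triangle inequality for the norm $\sqrt V$ gives $\sqrt{V(Bx)}\le s(t)$, and therefore
$$\|x\|^2=f(t)\,(1-s(t)^2)\le C\,(V(x)-V(Bx)).$$
By homogeneity, (5) holds for every $x$ with $1/C$ in place of $1-\epsilon\gamma^2$. Summing as in (6) gives $P(B)\preceq C\,P(A)$.

*Part 2.* Choose $\tau\in[0,\gamma]$ with $f(\tau)=C$. Take $A_n=\operatorname{diag}(\gamma,\tau,\dots,\tau)$ and $\Gamma_n=\gamma I$. Then $A_n^\epsilon=\operatorname{diag}(\gamma,s(\tau),\dots,s(\tau))$, and
$$\frac{\mathcal E(A_n^\epsilon)}{\mathcal E(A_n)}
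=\frac{(1-\gamma^2)^{-1}+(n-1)(1-s(\tau)^2)^{-1}}{(1-\gamma^2)^{-1}+(n-1)(1-\tau^2)^{-1}}\ \longrightarrow\ f(\tau)=C .$$

*Part 3.* For $\gamma>0$ we have $C\ge f(0)=1/(1-\epsilon^2\gamma^2)>1$. Part 2 and Theorem 1 give $C\le1/(1-\epsilon)$. For the matching lower bound, fix $t\in[0,1)$. As $\gamma\to1$ we have $1-s(t)\to(1-\epsilon)(1-t)$, while $1+s(t)\le2$. Since $C\ge f(t)$,
$$\liminf_{\gamma\to1}C(\epsilon,\gamma)\ge\frac{1+t}{2(1-\epsilon)}.$$
Letting $t\to1$ completes the proof. $\blacksquare$
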